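# Multiclass reductions as partitioning machines: tight bounds on their sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

One-vs-all, all-pairs, output codes and label trees are the standard ways to build a classifier with $k$ labels from binary classifiers of VC dimension $d$. Daniely, Sabato and Shalev-Shwartz (2012) bounded the capacity of these methods and left a logarithmic gap for each of them. We close these gaps by studying how a reduction partitions the comparisons between pairs of labels among its binary classifiers. The optimal sample complexity is of order $dk$ for one-vs-all and for label trees, even when the tree itself is learned. In contrast, it is of order $dk^2\log k$ for all-pairs, and $dl\log l$ for binary codes of length $l$ and linear distance. We also find the order of the graph dimension of each method, with a formula for every tree shape. The upper bounds hold for every base class, and halfspaces attain them in every dimension $d\ge 6$. Finally, we show that a balanced tree with randomly placed labels has expected accuracy $O(\sqrt{d/k})$ on balanced classes, which is tight.

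## 1 Introduction

Reductions to binary classification are a common way to handle many labels. They let one reuse any binary learning algorithm, and some of them, such as label trees, predict in time logarithmic in the number of labels.

To choose among reductions, one needs to know how many examples each requires. Daniely et al. (2012) addressed this question through the Natarajan dimension, which bounds the sample complexity from below, and the graph dimension, which bounds it from above. For each standard reduction with $l$ binary classifiers, taken to be halfspaces of $\mathbb R^d$, they placed both dimensions between $\Omega(dl)$ and $O(dl\log(dl))$.

These bounds do not say whether the logarithm is ever necessary, or whether it depends on the reduction or on the learning algorithm. They also leave open the cost of learning the structure of a label tree, for which there are $k^{\Theta(k)}$ candidates. We know of no later work that resolves these questions, and we answer them here.

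Our starting point is the work of Leboeuf et al. (2020), who analyze a decision tree through the partitions of the sample that it can realize. Each node is then charged only for the part it receives, and trees that induce the same partition are counted once. We apply this idea to *duels*, which consist of an example and two competing labels. We first show that a VC dimension defined on duels controls the sample complexity with no logarithmic loss. We then bound it for reductions with a fixed structure. Next, with tools from graph theory, we show that the partitions of duels realized by all label trees have a small family of refinements, so learning the tree costs only a constant factor. Matching lower bounds complete Table 1. Finally, we apply the same counting to the approximation error of random label trees.

## 2 Related Work

Daniely et al. (2015) showed that empirical risk minimizers for a multiclass problem can have different sample complexities, the worst being governed by the graph dimension. Daniely et al. (2012) proved the upper bounds $O(dk\log(dk))$ for one-vs-all, label trees and linear predictors, $O(dk^2\log(dk))$ for all-pairs, and $O(dl\log(dl))$ for codes. For halfspaces, their lower bounds are respectively $d(k-1)$, $\Omega(dk^2)$ and $d\delta/2$, where $\delta$ is the distance of the code. Upper bounds of the same form appear in Chapter 29 of Shalev-Shwartz and Ben-David (2014).

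Later, Daniely and Shalev-Shwartz (2014) introduced what is now called the DS dimension. They also gave a compression scheme of size $O(dk)$ for linear predictors, whose Natarajan dimension was recently studied in exact form by Liu and Li (2026). Linear predictors simulate label trees of halfspaces on finite samples, so the order $dk$ was available for those trees as well. However, this argument relies on linearity and does not apply to a general base class.

For binary labels, Eisenstat and Angluin (2007) showed that $s$-fold unions can multiply the VC dimension by $\Omega(s\log s)$. Csikós et al. (2019) proved this for halfspaces. Every logarithm in our lower bounds comes from their theorem. For the graph dimension of one-vs-all and of linear predictors the deduction is immediate, while the other methods require a construction.

On a related topic, votes over subsamples are known to remove logarithmic factors in binary classification (Hanneke, 2016; Larsen, 2023; Aden-Ali et al., 2024). Our learner is a variant of these votes. It treats an example as a bundle of binary constraints, as is done in robust learning (Montasser et al., 2019), and we claim no novelty for the voting argument in itself. Our count of partitions adapts the techniques of Komlós (1985) and King (1997) for verifying minimum spanning trees.

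## 3 Definitions and notation

Labels belong to $[k]=\{1,\dots,k\}$, with $k\ge2$, and $\log$ is in base 2. The *base class* $H\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension at most $d$, where $d\ge 1$. A *halfspace* is a function $\operatorname{sign}g$ with $g$ affine, where $\operatorname{sign}(u)=+1$ exactly when $u>0$. Halfspaces of $\mathbb R^d$ have VC dimension $d+1$, a shift that affects only constants. Ties in an $\arg\max$ go to the smallest label. We make the usual measurability assumptions.

**Definition 1 (Reductions).**

- A *label tree* $T$ is a binary tree with $k-1$ internal nodes, called *nodes*, and $k$ leaves in bijection with $[k]$. Each node $v$ holds some $h_v\in H$ and sends $x$ right if $h_v(x)=+1$, and left otherwise. The prediction is the leaf reached. We write $H_T$ for the resulting class and $H_{\rm trees}=\bigcup_T H_T$.
- A *code* is a matrix $M\in\mathbb R^{k\times l}$. The class $H_M$ consists of the functions $x\mapsto\arg\max_a\sum_jM_{aj}h_j(x)$ with $h_1,\dots,h_l\in H$. A *binary code* has distinct rows in $\{\pm1\}^l$, and its *distance* $\delta$ is the least Hamming distance between two rows.
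- *One-vs-all* is the $k\times k$ code with $+1$ on the diagonal and $-1$ elsewhere. *All-pairs* has one column for each pair $a<b$, with $-1$ in row $a$, $+1$ in row $b$ and $0$ elsewhere. It predicts the label that wins the most pairwise contests.

We also consider *linear predictors* $x\mapsto\arg\max_a g_a(x)$, with $g_1,\dots,g_k$ affine on $\mathbb R^d$.

**Definition 2 (Multiclass dimensions).** Let $F\subseteq[k]^{\mathcal X}$. Each dimension below is the largest $m$ for which the restriction $Y\subseteq[k]^m$ of $F$ to some $m$ points has the stated property.

- *Natarajan dimension* $d_N$: the set $Y$ contains $\prod_i\{a_i,b_i\}$ for some labels $a_i\ne b_i$.
- *DS dimension* $d_{DS}$: the set $Y$ has a non-empty subset $Y'$ such that, for all $y\in Y'$ and $i\in[m]$, some element of $Y'$ differs from $y$ exactly at $i$.
- *Graph dimension* $d_G$: for some $y\in[k]^m$, every subset of $[m]$ is the set of coordinates on which some element of $Y$ agrees with $y$.

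One has $d_N\le d_{DS}\le d_G$. Let $\epsilon_F(n)$ be the smallest expected error that a learner can guarantee from $n$ examples, over all distributions realizable by $F$. The standard lower bound for a shattered set gives $\epsilon_F(n)=\Omega(\min\{1,d_N/n\})$ when $d_N\ge2$.

We use Sauer's lemma in the following form. On any list of $m$ points, a binary class of VC dimension at most $d$ realizes at most

$$\sum_{i\le d}\binom mi\le\lambda^d(1+1/\lambda)^m\le\lambda^de^{m/\lambda}\tag{1}$$

patterns, for every $\lambda\ge1$. In particular, $1+m\le\lambda e^{m/\lambda}$. We also use the implication

$$2^m\le A\,e^{m/4}\quad\Longrightarrow\quad m\le2\log A.\tag{2}$$

## 4 Duels and their partitions as a framework

Deciding whether a reduction predicts a given label may involve all of its binary classifiers. Deciding between two given labels often involves very few. The next definition isolates this second task.

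**Definition 3 (Duel system).** A *duel* is a pair $(x,\{a,b\})$ with $x\in\mathcal X$ and $a\ne b$. A *duel system* for $F$ is a set $W$ of functions that assign a winner $w(x,\{a,b\})\in\{a,b\}$ to every duel, with the following property. For each $f\in F$, there is a $w\in W$ under which $f(x)$ wins all its duels at $x$, for every $x$.

Since a duel has two outcomes, $W$ is a binary class and has a VC dimension.

**Theorem 4 (Duels control the sample complexity).** If $F$ has a duel system of VC dimension at most $D$, then

1. $d_N\le D$ and $d_G\le2D\log(4k)$;
2. $\epsilon_F(n)\le25D/(n+1)$ and $d_{DS}\le50D$.

The proof is in Appendix A. The learner trains on every subsample, decides each duel by a majority vote, and outputs the undefeated label.

Each method has a natural duel system. For codes and linear predictors, the label with the larger score wins, with ties going to the smaller label. For a label tree, let $v$ be the lowest common ancestor of $a$ and $b$. The winner is the label on the side to which $h_v$ sends $x$, whether or not $x$ reaches $v$. A label tree thus hands each duel to exactly one node.

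**Definition 5 (Realizable partition of duels).** View a list of $m$ duels as a multigraph $G$ on $[k]$, with one edge $\{a,b\}$ per duel. The partition *realized* by a label tree groups the edges of $G$ according to the lowest common ancestor of their endpoints.

## 5 Analysis of multiclass reductions

We first treat reductions whose structure is fixed. We then let the tree vary, and we end with the lower bounds.

### 5.1 Reductions with a fixed structure

Let $\eta(v)\ge1$ be the height of a node $v$, that is, the length of a longest path from $v$ down to a leaf. Define

$$\Phi(T)=\sum_v\log(2\eta(v)).$$

This quantity is $\Theta(k)$ for a perfectly balanced tree, and $\Theta(k\log k)$ when the nodes form a path.

**Theorem 6 (Upper bounds for a fixed structure).**

1. Suppose that a reduction uses $l$ classifiers from $H$, and that the duels between any two given labels are decided by a fixed set of at most $r$ of them. Then its duel system has VC dimension at most $2dl\log(4r)$.
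2. Every code of length $l$ satisfies $d_G(H_M)\le2dl\log(4l)$.
3. Every label tree satisfies $d_G(H_T)\le5d\,\Phi(T)$.

*Proof.* For part 1, take $m$ shattered duels, of which $m_j$ involve the $j$-th classifier. Since $\sum_jm_j\le rm$, Equation (1) with $\lambda=4r$ gives $2^m\le(4r)^{dl}e^{m/4}$, and (2) applies. Part 2 is the same computation on $m$ examples with $r=l$.

For part 3, take $m$ points shattered in the graph sense, with reference labels $y_i$. Let $m_v$ be the number of points whose reference label lies below $v$. The event $f(x_i)=y_i$ depends only on the values at $x_i$ of the classifiers above $y_i$. Applying (1) at $v$ with $\lambda=4\eta(v)^2$ yields

$$2^m\le\prod_v(2\eta(v))^{2d}\exp\!\Big(\frac{m_v}{4\eta(v)^2}\Big).$$

Nodes of equal height have disjoint subtrees, so their values $m_v$ add up to at most $m$. Hence $2^m\le2^{2d\Phi(T)}e^{\pi^2m/24}$, which implies $m\le5d\,\Phi(T)$. ∎

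In part 1, a fixed tree has $r=1$. In a code, a duel depends only on the columns where the two rows differ, so one-vs-all has $r=2$. Both therefore have duel systems of VC dimension $O(dk)$.

### 5.2 Extension to learned label trees

A union bound over all trees would add a term $k\log k$. Counting realizable partitions exactly does not avoid this term: when $G$ is a matching, every partition of its edges is realizable. However, it is enough to count refinements that have few parts.

**Theorem 7 (Refinements of the realizable partitions).** Let $G$ be a loopless multigraph on $[k]$ with $m$ edges, and let $\lambda\ge1$. There is a family of at most

$$2^{4k}\lambda^{6k}e^{10m/\lambda}$$

partitions of the edges, each with at most $2k$ parts, such that the partition realized by any label tree is refined by a member of the family.

The proof is in Appendix B. Both it and the next corollary use a classical fact: an acyclic orientation of a multigraph is determined by its out-degrees, as one sees by repeatedly deleting a sink. With $q$ vertices and $m$ edges, the number of acyclic orientations is therefore at most

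$$\prod_u(1+\deg u)\le\lambda^qe^{2m/\lambda}.\tag{3}$$

**Corollary 8 (Learning the tree costs a constant factor).** The duel system of $H_{\rm trees}$ has VC dimension at most $116\,dk$.

*Proof.* Take $m$ shattered duels. The winners under a given tree classifier are determined by three pieces of data.

- A member of the family of Theorem 7 that refines the realized partition.
- For each edge, which endpoint is further left in the tree. This is an acyclic orientation of $G$, so there are at most $\lambda^ke^{2m/\lambda}$ choices.
- For each part, the values on its examples of the one classifier that decides its duels. By (1), there are at most $\lambda^{2kd}e^{m/\lambda}$ choices in total.

Thus $2^m\le2^{4k}\lambda^{(2d+7)k}e^{13m/\lambda}$. Taking $\lambda=64$ and using (2) gives $m\le(24d+92)k\le116\,dk$. ∎

**Remark.** Decision stumps on $\ell$ real features have VC dimension $O(\log(2\ell))$ (Leboeuf et al., 2020). Label trees of stumps, with unknown shape and unknown placement of the labels, can thus be learned to expected error $O(k\log(2\ell)/n)$. Simulating them by linear predictors would give only $O(k\ell/n)$.

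### 5.3 Matching lower bounds

**Theorem 9 (Lower bounds for halfspaces).** Let $H$ be the class of halfspaces of $\mathbb R^d$, with $d\ge6$. The following hold with absolute constants.

1. One-vs-all, linear predictors and every $H_T$ have $d_N\ge d(k-1)$.
2. One-vs-all and linear predictors have $d_G=\Omega(dk\log k)$.
3. Every label tree has $d_G(H_T)=\Omega(d\,\Phi(T))$.
4. Every binary code of distance $\delta$ has $d_N(H_M)=\Omega(d\delta\log(2\delta))$.
5. All-pairs has $d_N=\Omega(dk^2\log k)$.

The proof is in Appendix C. Part 1 is due to Daniely et al. (2012) and is included for completeness.

**Corollary 10 (Dimensions of the standard methods).** For halfspaces of $\mathbb R^d$ with $d\ge6$, the dimensions have the orders given in Table 1. Moreover, $\epsilon_F(n)=\Theta(\min\{1,d_N/n\})$ in every row. The upper bounds for the reductions hold for every base class of VC dimension at most $d$, for all $d\ge1$.

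*Table 1: Orders of the dimensions. Constants are absolute, except that the lower bound for codes depends on $\beta>0$.*

| Method | Daniely et al. (2012) | $d_N$ and $d_{DS}$ | $d_G$ |
|---|---|---|---|
| One-vs-all | $dk$ to $dk\log(dk)$ | $dk$ | $dk\log k$ |
| Fixed tree $T$ | $dk$ to $dk\log(dk)$ | $dk$ | $d\,\Phi(T)$ |
| Learned tree | $dk$ to $dk\log(dk)$ | $dk$ | $dk\log k$ |
| All-pairs | $dk^2$ to $dk^2\log(dk)$ | $dk^2\log k$ | $dk^2\log k$ |
| Binary code, $\delta\ge\beta l$ | $dl$ to $dl\log(dl)$ | $dl\log(2l)$ | $dl\log(2l)$ |
| Linear predictors | $dk$ to $dk\log(dk)$ | $dk$ (known) | $dk\log k$ |

*Proof.* The upper bounds for the reductions follow from Theorems 4 and 6 and Corollary 8. For linear predictors, each duel is decided by the sign of a linear form in the $(d+1)k$ parameters. Their duel system thus has VC dimension at most $(d+1)k$, and Theorem 4 applies. The lower bounds come from Theorem 9. For learned trees, apply its parts 1 and 3 to a tree whose nodes form a path. ∎

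The row for codes covers random codes, which have $\delta\ge l/4$ with high probability once $l$ is a large enough multiple of $\log k$.

The logarithm thus plays three different roles. For all-pairs and for codes of linear distance, no learner avoids it. For one-vs-all and learned trees, the worst empirical risk minimizer pays it and the best learner does not. For a fixed balanced tree, it is absent from all three dimensions.

## 6 Application to random label trees

A simple way to avoid learning the tree is to place the labels at random. Daniely et al. (2012) showed that, for a balanced tree and nearly balanced classes, the best accuracy is then at most about $1/2$ when $k\gg d$. Their argument examines the root. Counting the partitions made by several levels shows that the accuracy in fact tends to zero.

**Theorem 11 (Accuracy of a random label tree).** Let $k$ be a power of 2, and let $T$ be the perfectly balanced tree with labels placed uniformly at random. Fix a distribution under which every label has probability at most $\kappa/k$. Then

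$$\mathbb E_T\sup_{f\in H_T}\Pr[f(x)=y]\le12\kappa\sqrt{d/k}.$$

Conversely, for halfspaces of $\mathbb R^d$ with $d\le k$, there is a distribution with $\kappa=1$ for which the left side is at least $\sqrt{d/(2k)}$.

The proof is in Appendix D. Suppose that some label tree fits such a distribution perfectly, with $\kappa$ bounded and $k\gg d$. A random balanced tree then misclassifies almost every example, however much data it receives. By Corollary 8 and Theorem 4, $O(dk/\varepsilon)$ examples suffice to reach expected error $\varepsilon$ without knowing the tree.

## 7 Conclusion

We determined, up to constant factors, the Natarajan, DS and graph dimensions and the optimal realizable error of the methods compared by Daniely et al. (2012). The main step was to count partitions of duels, which shows that an unknown label tree needs only a constant factor more examples than a known one, for every base class.

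Three questions remain. Our lower bounds are stated for $d\ge6$, and the orders may differ in very low dimension. For binary codes of small distance, we only place the dimensions between $\Omega(d\delta\log(2\delta))$ and $O(dl\log(2l))$. Finally, the learner of Theorem 4 takes exponential time and need not output a tree, and we do not know whether a learner that outputs a tree can match it.

## Broader Impact

This work is theoretical. It may help practitioners compare the data requirements of multiclass methods, keeping in mind that the bounds describe worst cases.

## A Proof of Theorem 4

Let $W$ be the duel system.

### A.1 Proof of part 1

If the restriction of $F$ to $x_1,\dots,x_m$ contains $\prod_i\{a_i,b_i\}$, then $W$ shatters the duels $(x_i,\{a_i,b_i\})$. Hence $d_N\le D$.

Now take $m$ points shattered in the graph sense, with reference labels $y_i$. Let $w\in W$ be associated with $f\in F$. Then $f(x_i)=y_i$ if and only if $y_i$ wins its $k-1$ duels at $x_i$ under $w$. The agreement set is thus determined by the outcomes of at most $mk$ fixed duels. Equation (1) with $\lambda=4k$ gives $2^m\le(4k)^De^{m/4}$, and (2) concludes.

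### A.2 Proof of part 2

For each sample $R$ realizable by $F$, fix some $w_R\in W$ under which $y$ wins all its duels at $x$, for every $(x,y)\in R$. We make this choice independent of the order of $R$.

Given a training sample and a point $x$, the learner lets $w_R$ vote on each duel at $x$, for every subset $R$ of the training indices. At most one label wins all its duels by a strict majority. The learner outputs this label if it exists, and the label 1 otherwise.

Consider a realizable sample $(x_i,y_i)_{i\in[m]}$. Let $B$ be the set of indices $i$ such that the learner errs on $x_i$ when trained on the other $m-1$ examples. We claim that

$$|B|\le25D.\tag{4}$$

For each $i\in B$, there is a label $b_i\ne y_i$ that beats $y_i$ at $x_i$ under $w_R$ for at least half of the subsets $R\subseteq[m]\setminus\{i\}$. For $w\in W$, define

$$Z(w)=\{i\in B:\ w(x_i,\{y_i,b_i\})=b_i\},$$

and let $\mathcal Z=\{Z(w):w\in W\}$.

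Draw $R$ uniformly among the subsets of $[m]$. Each $i\in B$ lies outside $R$ with probability $1/2$, so $\mathbb E|Z(w_R)|\ge|B|/4$. On the other hand, $Z(w_R)$ is always disjoint from $R$. Jensen's inequality and (1) give

$$2^{|B|/4}\le\mathbb E\,2^{|Z(w_R)|}\le\sum_{Z\in\mathcal Z}2^{|Z|}\Pr[Z\cap R=\varnothing]=|\mathcal Z|\le32^De^{|B|/32}.$$

Since $\frac14-\frac{\log e}{32}>\frac15$, this proves (4).

Applying (4) to $n+1$ independent examples and using exchangeability gives $\epsilon_F(n)\le25D/(n+1)$.

Finally, let $Y'\subseteq[k]^m$ witness the DS dimension, and draw $y$ uniformly from $Y'$. Given the other coordinates, $y_i$ is uniform over at least two values. Hence $\mathbb E|B|\ge m/2$, and (4) yields $m\le50D$. ∎

## B Proof of Theorem 7

Fix a label tree $T$. Number its nodes $1,\dots,k-1$ so that every node has a larger number than its descendants. Let $\rho(a,b)$ be the number of the lowest common ancestor of $a$ and $b$, with $\rho(a,a)=0$. Then

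$$\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}.\tag{5}$$

For an edge $e=\{a,b\}$, write $\rho(e)=\rho(a,b)$. The realized partition groups the edges by their value of $\rho$.

We proceed in three steps. We build a hierarchy of clusters by Borůvka's procedure, we express $\rho$ through this hierarchy, and we count the resulting descriptions.

### B.1 The hierarchy

An edge *leaves* a set $U\subseteq[k]$ if exactly one of its endpoints is in $U$. Let $\deg U$ be the number of such edges. A cluster is *active* if its degree is positive.

The clusters of level 0 are the singletons. At level $i$, each active cluster $U$ selects a leaving edge with the smallest value of $\rho$, and we call this value $\omega(U)$. The cluster $U$ *points to* the cluster of level $i$ that contains the other endpoint of this edge. For each weakly connected component of the pointer graph, the union of its clusters is a cluster of level $i+1$. Inactive clusters are not carried to the next level. Since no edge leaves them, all later pointers are well defined.

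Every cluster of level $i+1$ contains at least two clusters of level $i$. There are thus at most $k/2^i$ clusters of level $i$, and at most $2k$ in total. The clusters containing a given label form a chain. The endpoints of each edge eventually lie in a common cluster, because their clusters stay active until then.

The degrees at each level add up to at most $2m$. Applying $1+t\le\lambda'e^{t/\lambda'}$ with $\lambda'=2^i\lambda$ gives

$$\prod_{U\text{ of level }i}(1+\deg U)\le Q_i,\qquad\text{where } Q_i=(2^i\lambda)^{k/2^i}\exp\!\Big(\frac{2m}{2^i\lambda}\Big).\tag{6}$$

Since $\sum_{i\ge0}2^{-i}=\sum_{i\ge0}i2^{-i}=2$, the product of all the $Q_i$ is $Q=(2\lambda)^{2k}e^{4m/\lambda}$.

### B.2 Recovering the common ancestors

The next lemma is a version of the path-maximum property used by King (1997).

**Lemma 12.** Every edge $e$ satisfies $\rho(e)=\max\{\omega(U): U\text{ is a cluster that }e\text{ leaves}\}$.

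*Proof.* If $e$ leaves $U$, then $\omega(U)\le\rho(e)$ by definition. For the other direction, we show by induction on the level that each cluster $V$ has a *center* $c(V)\in V$ with

$$\rho(a,c(V))\le\max\{\omega(U):a\in U\subsetneq V\}\quad\text{for all }a\in V,\tag{7}$$

where the empty maximum is 0. This is clear at level 0.

Assume (7) at level $i$. If an edge $e$ leaves a cluster $U$ of level $i$ and has endpoint $a\in U$, then it leaves every smaller cluster containing $a$. Hence $\rho(a,c(U))\le\rho(e)$. Suppose that $U$ points to $U'$. Applying this observation at both ends of the selected edge, and using (5), we get $\rho(c(U),c(U'))\le\omega(U)$. We also have $\omega(U')\le\omega(U)$, because the selected edge leaves $U'$.

Let $V$ be a cluster of level $i+1$. Every vertex of its pointer component has out-degree one, so some cluster $U^*$ is reachable from all the others. Set $c(V)=c(U^*)$. The values of $\omega$ do not increase along pointers, so (5) gives $\rho(c(U),c(V))\le\omega(U)$ for each $U$ in the component. Together with (7) for $U$, this proves (7) for $V$.

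Finally, let $V$ be the smallest cluster containing both endpoints of $e=\{a,b\}$. The edge $e$ leaves every smaller cluster that contains $a$ or $b$. The lemma follows from (7) and the inequality $\rho(e)\le\max\{\rho(a,c(V)),\rho(b,c(V))\}$. ∎

### B.3 Counting the descriptions

We now specify, for each edge, a cluster that attains the maximum in Lemma 12. The description has three items, and we bound the number of possibilities for each as $T$ varies.

**The hierarchy.** Given level $i$, the next level is determined by the selected edges. By (6), there are at most $Q_i$ choices, so there are at most $Q$ hierarchies.

**The records.** This step follows Komlós (1985). For an edge $e$ leaving $U$, call $(e,U)$ a *record* if $\omega(U)>\omega(U')$ for every cluster $U'\supsetneq U$ that $e$ leaves.

Fix $U$. The clusters $U'\supsetneq U$ that $e$ leaves form an initial segment of the chain above $U$, whose length $n(e)$ is determined by the hierarchy. If $(e,U)$ is a record and $e'$ leaves $U$ with $n(e')\le n(e)$, then $(e',U)$ is a record too. There are thus at most $1+\deg U$ possible sets of records at $U$. By (6), there are at most $Q$ possibilities for all the records, given the hierarchy.

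For an endpoint $a$ of $e$, consider the clusters that contain $a$ and that $e$ leaves. Among those with maximal $\omega$, let $U(e,a)$ be the largest. It forms a record with $e$, and no smaller cluster containing $a$ does. Hence the records determine $U(e,a)$.

**The final comparisons.** Form a multigraph on the clusters by joining $U(e,a)$ and $U(e,b)$ for each edge $e=\{a,b\}$. These two clusters are distinct. Orient each new edge toward the larger value of $\omega$, breaking ties by a fixed order on the subsets of $[k]$. This orientation is acyclic, so by (3) there are at most $\lambda^{2k}e^{2m/\lambda}$ possibilities.

Let $\phi(e)$ be the head of the oriented edge associated with $e$. Lemma 12 gives $\rho(e)=\omega(\phi(e))$. The non-empty fibers of $\phi$ therefore refine the realized partition, and there are at most $2k$ of them. The three items determine $\phi$, so the number of partitions obtained in this way is at most

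$$Q^2\lambda^{2k}e^{2m/\lambda}=2^{4k}\lambda^{6k}e^{10m/\lambda}.\qquad∎$$

## C Proof of Theorem 9

We rely on the following result.

**Theorem 13 (Csikós et al., 2019).** There is a constant $c>0$ such that, for all $p\ge4$ and $s\ge1$, some finite set $P_{p,s}\subset\mathbb R^p$ of at least $c\,ps\log(2s)$ points is shattered by unions of $s$ halfspaces. That is, each of its subsets has the form $\{x\in P_{p,s}:g_j(x)>0\text{ for some }j\}$, with $g_1,\dots,g_s$ affine.

Constant functions are halfspaces, and on a finite set the negation of a halfspace is again one. Below, $K$ denotes a number larger than twice the absolute value of each chosen function $g$ on the finite set at hand.

### C.1 Proof of part 1

Let $X_0$ consist of $d$ affinely independent points of $\mathbb R^{d-1}$. For $i\in[k-1]$, *group* $i$ is $X_0\times\{i+\frac12\}$. Prescribe a label in $\{i,i+1\}$ for each point of group $i$. Choose an affine $g_i$ equal to $-1$ where the label is $i$ and to $+1$ where it is $i+1$, and set

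$$G_i(x,z)=g_i(x)+K\big(z-i-\tfrac12\big).$$

At a point with prescribed label $a$, we have $G_j>0$ for $j<a$ and $G_j<0$ for $j\ge a$. Each of the following classifiers therefore outputs $a$.

- For a tree, rename the labels in left-to-right order, and put $\operatorname{sign}G_j$ at the lowest common ancestor of $j$ and $j+1$.
- For one-vs-all, take $h_j=\operatorname{sign}(-G_j)$ for $j<k$, and $h_k=+1$.
- For linear predictors, give label $b$ the score $\sum_{j<b}G_j$.

### C.2 Proof of part 2

Use the set $P_{d,k-1}$. One-vs-all with $h_j=\operatorname{sign}g_j$ for $j<k$ and $h_k=+1$ outputs $k$ exactly when no $g_j$ is positive. The linear predictor with scores $0,g_1,\dots,g_{k-1}$ outputs 1 under the same condition. In both cases, $P_{d,k-1}$ is shattered in the graph sense.

### C.3 Proof of part 3

Exchanging the children of a node does not change $H_T$ on finite sets. We may thus assume that each left child is at least as high as its sibling. Rename the labels in left-to-right order.

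Let $V_a$ be the set of nodes whose leftmost leaf is $a$, and let $s_a=|V_a|$. The sets $V_a$ are disjoint and cover the nodes. Each is a path whose nodes have heights $1,\dots,s_a$. Therefore

$$\Phi(T)\le\sum_{a:\,s_a\ge1}s_a\log(2s_a).$$

For each $a$ with $s_a\ge1$, let group $a$ be $P_{d-2,s_a}\times\{(a,a^2)\}$, with reference label $a$. The groups contain at least $c(d-2)\Phi(T)$ points in total, all of the form $(x,z,z^2)$.

For $v\in V_a$, let $\theta_v$ be $\frac12$ plus the largest label in the left subtree of $v$. Given an affine $g_v$, let $v$ send a point right when

$$g_v(x)+K(z-a)(z-\theta_v)>0.$$

This is a halfspace of $\mathbb R^d$. If $b\ne a$ is a leaf below $v$, then $b>a$, and $v$ sends all of group $b$ toward $b$. Consequently, a point of group $a$ reaches the top of the path $V_a$. It then reaches the leaf $a$ exactly when no $g_v$ with $v\in V_a$ is positive at it. Different groups use different functions $g_v$, so Theorem 13 shows that the union of the groups is shattered in the graph sense.

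### C.4 Proof of part 4

A binary code outputs the row nearest to $(h_1(x),\dots,h_l(x))$ in Hamming distance. Let $a$ be the smallest label whose row is at distance $\delta$ from another row, and let $b$ be the label of such a row. Choose $u\in\{\pm1\}^l$ at distance $\lfloor\delta/2\rfloor$ from row $a$ and $s=\lceil\delta/2\rceil$ from row $b$.

Any other row within distance $\lfloor\delta/2\rfloor$ of $u$ is at distance exactly $\delta$ from row $a$, so its label is larger than $a$. Hence $u$ is decoded as $a$.

Let $J$ be the set of $s$ coordinates where $u$ differs from row $b$. Flipping any non-empty subset of $J$ brings $u$ to distance less than $\delta/2$ from row $b$, and the result is decoded as $b$.

For $j\notin J$, let $h_j$ be the constant $u_j$. For $j\in J$, let $h_j(x)=-u_j$ exactly when $g_j(x)>0$. The output is $b$ if some $g_j$ is positive, and $a$ otherwise. Thus $P_{d,s}$ is shattered in the Natarajan sense.

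### C.5 Proof of part 5

If $k\le5$, let the labels 1 and 2 beat all the others. The contest between them then decides the output, so $d_N\ge d+1$, which suffices.

Assume $k\ge6$, and let $s=\lfloor k/3\rfloor-1\ge1$. Split $\{2,\dots,k\}$ into sets $A$, $B$ and $C$ with $|A|=|B|=s$ and $q=|C|\ge s+2$. For $a\in A$, let group $a$ be $P_{d-2,s}\times\{(a,a^2)\}$. At a point $(x,z,z^2)$, decide the contests as follows.

- Labels of $A$ beat labels of $C$, and labels of $C$ beat labels of $B$.
- Inside $B$ and inside $C$, the smaller label wins.
- Label 1 beats all of $A\cup B$ and the $q-s-1\ge1$ smallest labels of $C$. It loses to the rest of $C$.
- For $a<a'$ in $A$, label $a$ wins exactly when $z<a+\frac12$.
- For $a\in A$ and $b\in B$, label $a$ wins exactly when $g_{a,b}(x)-K(z-a)^2>0$, where $g_{a,b}$ is affine.

Each rule is a halfspace. Let $N=q+s-1$, and count the wins at a point of group $a$.

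- Label 1 has exactly $2s+(q-s-1)=N$ wins.
- Label $a$ beats $C$ and the rest of $A$, so it has $N+|\{b\in B:g_{a,b}(x)>0\}|$ wins.
- Any other label of $A$ loses to 1 and to all of $B$, so it has at most $N$ wins.
- A label of $B$ has at most $2s-1\le N$ wins.
- The smallest label of $C$ has $s+(q-1)=N$ wins. The others have at most $s+(q-2)+1=N$.

The output is therefore $a$ if some $g_{a,b}(x)$ is positive, and 1 otherwise. Different groups use different functions $g_{a,b}$, so their union is shattered in the Natarajan sense. It has at least $c(d-2)s^2\log(2s)=\Omega(dk^2\log k)$ points. ∎

## D Proof of Theorem 11

### D.1 The upper bound

We may assume $d\le k$, since $\kappa\ge1$. For each label $a$, draw $x_a$ from its class-conditional distribution, independently of $T$. Choose $x_a$ arbitrarily if the label has probability zero. Let

$$N=\max_{f\in H_T}|\{a:f(x_a)=a\}|.$$

For fixed $T$, every $f\in H_T$ has accuracy at most $(\kappa/k)\sum_a\Pr[f(x_a)=a]\le(\kappa/k)\,\mathbb E[N\mid T]$. It thus suffices to show that $\mathbb E_TN\le12\sqrt{dk}$ for any fixed points $x_a$.

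Let $s$ be an integer with $11\sqrt{dk}\le s\le k$. Since $d\le s\le k$, there is an integer $0\le J\le\log k$ with $s/(2d)<2^J\le s/d$. Fix $s$ of the points, and count the ways in which the tree can route them to its $2^J$ vertices of depth $J$.

As in the recursion of Leboeuf et al. (2020), each node acts only on the part it receives. Given the routing to depth $j$, Equation (1) with $\lambda_j=2^{J-j}$ leaves at most $\lambda_j^{d2^j}e^{s/\lambda_j}$ routings to depth $j+1$. The product over $j<J$ is at most $4^{d2^J}e^s\le(4e)^s$. The set of routings does not depend on the placement of the labels.

For the $s$ points to be classified correctly, each label must lie below the vertex to which its point is routed. For a fixed routing, this has probability at most $(k/2^J)^s(k-s)!/k!$. A union bound gives

$$\Pr[N\ge s]\le\binom ks(4e)^s\Big(\frac k{2^J}\Big)^s\frac{(k-s)!}{k!}\le\Big(\frac{8e^2dk}{s^2}\Big)^s\le2^{-s}.$$

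Summing over $s$ yields $\mathbb E_TN\le11\sqrt{dk}+1\le12\sqrt{dk}$.

### D.2 The lower bound

Let $X_0$ consist of $d$ affinely independent points of $\mathbb R^{d-1}$. Take $k$ distinct points on the lines $\{x\}\times\mathbb R$, $x\in X_0$, with at least $\lfloor k/d\rfloor\ge k/(2d)$ on each line. Give each point its own label and probability $1/k$.

On each line, keep a longest sequence of points whose leaves go from left to right as the last coordinate $z$ increases. By the Erdős–Szekeres theorem, the lengths of the longest increasing and decreasing subsequences of $t$ distinct numbers have product at least $t$. Their average is then at least $\sqrt t$. In a random order the two lengths have the same distribution, so we keep at least $d\sqrt{k/(2d)}$ points in expectation.

Consider the node that separates the $j$-th leaf from the next one. On the line above $x\in X_0$, some threshold $\theta_x$ strictly separates the kept points whose leaf is among the first $j$ from the other kept points. Choose an affine $g$ with $g(x)=\theta_x$ on $X_0$, and put $\operatorname{sign}(z-g(x))$ at this node. Every kept point is then classified correctly, and the expected accuracy is at least $\sqrt{d/(2k)}$. ∎
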